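# Beyond Mallows: noisy observations of a directed acyclic graph

Claude

*Autonomous unpublished manuscript*

**Abstract** The Kendall-tau distance comes with a noise model, the Mallows model, that is easy to sample, normalize, and learn. We ask whether the same holds for the distance $K^{(p,q)}$ that Malmi, Tatti and Gionis introduced for directed acyclic graphs (DAGs). Our model reweights a standard random DAG on $n$ vertices according to its distance from a seed DAG, and all its parameters are fixed constants. If the seed is transitively closed, approximate sampling and normalization take polynomial time. For general seeds, we show that the normalizing constant can encode the density of a minimum feedback vertex set of an arbitrary directed graph. Consequently, at every noise level, it is **NP**-hard to approximate this constant within $(n!)^{1/20}$. Under the Unique Games Conjecture it is hard within $(n!)^{1/2-\varepsilon}$, while $(n!)^{1/2}$ is trivial. Finally, when the parameters are known and observations may have missing pairs, recovering an arbitrary seed takes $\Theta(\log n)$ samples if $q\neq 2p-1$, and $2^{\Theta(n)}$ samples if $q=2p-1$.

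**Keywords** Directed acyclic graphs · Mallows model · Aggregation · Approximate counting · Sample complexity

## 1 Introduction

Rank aggregation has a well-known statistical justification. In the model of Mallows (1957), the probability of a ranking decays exponentially with its Kendall-tau distance from a ground truth. The normalizing constant does not depend on the ground truth, so the optimal aggregate is a maximum-likelihood estimate (Young 1988). Moreover, logarithmically many observations reveal the ground truth (Caragiannis et al. 2016).

Malmi et al. (2015) extended the Kendall-tau distance to DAGs, in order to handle incomplete preferences and information cascades. Their distance has two penalty parameters, $p$ and $q$, and it applies whether or not the graphs are transitively closed. They test their aggregation methods by recovering a seed DAG from corrupted copies, but the corruption process is not derived from the distance.

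In this paper we study the noise model that the distance itself defines. *Can it be sampled and normalized, and do its samples reveal the seed?* The answers depend on whether the seed is transitive, and on how $p$ and $q$ are chosen.

### 1.1 Sampling and normalizing

We start from a random ranking of which a random set of comparisons is revealed, and we reweight the resulting DAG by its distance from the seed. For transitive seeds, we obtain a polynomial-time sampler and an approximation scheme for the normalizing constant. This part is an application of a recent spectral bound of Greaves and Zhu (2026).

Our main result concerns general seeds. Up to an explicit factor, the normalizing constant is a number $z$ between $1/n!$ and $1$. Given any directed graph in which a fraction $\tau$ of the vertices must be deleted to break all cycles, we construct an *acyclic* seed with

$$z=(n!)^{-\tau\pm\varepsilon}.$$

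The construction works for every fixed noise level, however weak the influence of the seed. Under the Unique Games Conjecture, it follows that even telling the two ends of the trivial range apart is **NP**-hard. A proof of the conjecture was recently released (OpenAI 2026), but we also give a bound that does not use it. The same hardness holds if we reweight the uniform distribution on DAGs.

### 1.2 Recovering the seed

Assume that the parameters are known and that comparisons are revealed with probability less than one. We show that, unless $p=q=1$, the optimal centroid can miss an edge of the seed even as the number of samples tends to infinity.

A different estimator recovers every seed from $O(\log n)$ samples when $q\ne 2p-1$. When $q=2p-1$, this bound still holds for transitive seeds, but general seeds require exponentially many samples, whatever the estimator. The exceptional line contains the point $(p,q)=(1/2,0)$, at which the distance is half the size of the symmetric difference.

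We fix notation in Sect. 2 and define the model in Sect. 3. Transitive seeds are treated in Sect. 4, general seeds in Sect. 5, and recovery in Sect. 6. Section 7 reviews earlier work, and Sect. 8 concludes.

## 2 Preliminaries and notation

Our DAGs share a vertex set $V$ of size $n\geq 3$, and we identify a DAG with its edge set. A DAG is *transitive* if it contains $(u,w)$ whenever it contains $(u,v)$ and $(v,w)$.

A *ranking* $\sigma$ is a total order on $V$, and $u\prec v$ means that $u$ comes before $v$. An edge $(u,v)$ is *backward* if $v\prec u$. We write $b_C(\sigma)$ for the number of backward edges of a DAG $C$.

Let $0\le q\le p\le 1$ and $p>0$. The distance $K(G,C)=K^{(p,q)}(G,C)$ of Malmi et al. (2015) is a sum over unordered vertex pairs. A pair contributes

- $0$ if both graphs join it in the same direction,
- $1$ if they join it in opposite directions,
- $p$ if exactly one graph joins it,
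- $q$ if neither graph joins it.

A *feedback vertex set* of a directed graph is a set of vertices that meets every directed cycle.

To approximate $Z$ *within a factor* $c$ is to output a number in $[Z/c,\,cZ]$. An *FPRAS* is a randomized algorithm that does so for $c=1+\varepsilon$, with probability at least $3/4$, in time polynomial in $n$ and $1/\varepsilon$. An *efficient sampler* has total variation error at most $\varepsilon$ and the same time bound. We write $\log$ for the binary logarithm.

## 3 A Mallows model for DAGs

### 3.1 Definition of the model

Fix a *dispersion* $0<\phi<1$ and a *reveal probability* $0<\rho\le1$. Throughout, $p,q,\phi,\rho$ are constants, on which asymptotic notation may depend. In statements about running time we take them to be rational.

Draw a uniformly random ranking, and for each pair $u\prec v$ include the edge $(u,v)$ independently with probability $\rho$. Let $\nu$ be the distribution of the resulting DAG. This is the random DAG of Barak and Erdős (1984) with randomly permuted labels.

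**Definition 1** The *Mallows model with seed* $C$ assigns to a DAG $G$ the probability

$$P_C(G)=\frac{\nu(G)\,\phi^{K(G,C)}}{Z(C)},\qquad Z(C)=\sum_G \nu(G)\,\phi^{K(G,C)}.$$

If $\rho=1$ and $C$ is a total order, this is the classical Mallows model. Given samples $G_1,\dots,G_M$, a maximum-likelihood seed minimizes

$$\sum_{i=1}^M K(G_i,C)+M\,\frac{\log Z(C)}{\log(1/\phi)}.$$

The first term is the objective of DAG AGGREGATION, whose minimizers we call *optimal centroids*. Thus $Z(C)$ accounts for the whole difference between aggregation and maximum likelihood.

### 3.2 The hidden ranking

It is convenient to keep the ranking that generated $G$, that is, to reweight the joint distribution of $(\sigma,G)$ by $\phi^{K(G,C)}$. The weight of $(\sigma,G)$ is then $1/n!$ times a product over the pairs $u\prec v$, with the following factors.

| Type of $(u,v)$ | Condition | $(u,v)\in G$ | $(u,v)\notin G$ |
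|---|---|---|---|
| $+$ | $(u,v)\in C$ | $\rho$ | $(1-\rho)\phi^{p}$ |
| $-$ | $(v,u)\in C$ | $\rho\phi$ | $(1-\rho)\phi^{p}$ |
| $0$ | otherwise | $\rho\phi^{p}$ | $(1-\rho)\phi^{q}$ |

Let $s_+,s_-,s_0$ be the sums of the two factors in each row. Let $\alpha_+,\alpha_-,\alpha_0$ be the first factors divided by these sums, and let $\alpha>0$ be the smallest of the three. Define

$$\theta=\frac{s_-}{s_+}\in(0,1),\qquad z(C)=\frac1{n!}\sum_\sigma\theta^{b_C(\sigma)}.$$

**Proposition 1** *Let $C$ be a DAG with $m$ edges. Then*

$$Z(C)=s_+^{m}\,s_0^{\binom n2-m}\,z(C),\qquad 1/n!\le z(C)\le 1.$$

*The hidden ranking has probability proportional to $\theta^{b_C(\sigma)}$. Given $\sigma$, the pairs $u\prec v$ become edges independently, with probability $\alpha_+$, $\alpha_-$ or $\alpha_0$ according to their type.*

*Proof* For fixed $\sigma$ the weight is a product over pairs, which gives the last claim. Write $b=b_C(\sigma)$. Summing the weight over $G$ gives $s_+^{m-b}s_-^{b}s_0^{\binom n2-m}/n!$. This yields the law of $\sigma$ and the formula for $Z(C)$. Every term $\theta^{b}$ is at most $1$, with equality for a topological order of $C$, which proves the bounds. □

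In particular, guessing $z(C)=(n!)^{-1/2}$ approximates $Z(C)$ within a factor $(n!)^{1/2}$.

*Example 1* For the path $u\to v\to w$ we have $z=(1+4\theta+\theta^2)/6$. For the star $u\leftarrow v\to w$ we have $z=(2+2\theta+2\theta^2)/6$, which is larger. So $Z$ depends on the shape of the seed, and not only on its number of edges.

We will use the standard reduction from counting to sampling (Jerrum et al. 1986) in the following form.

**Lemma 1** *Consider either the class of all seeds or the class of transitive seeds. An efficient sampler for $P_C$ on this class yields an FPRAS for $Z(C)$ on the same class.*

*Proof* A nonempty transitive DAG has an edge $(u,v)$ with no two-edge path from $u$ to $v$. Deleting this edge preserves transitivity. Hence, in both cases, we can find a chain $\emptyset=C_0\subset\dots\subset C_m=C$ within the class, adding one edge at a time.

The value $Z(C_0)$ is known. The ratio $Z(C_i)/Z(C_{i-1})$ is the mean of $\phi^{K(G,C_i)-K(G,C_{i-1})}$ under $P_{C_{i-1}}$, and this variable lies in $[\phi,1/\phi]$. By Hoeffding's inequality, polynomially many approximate samples estimate all $m$ ratios with relative error $\varepsilon/(4m)$, with probability at least $3/4$. We multiply $Z(C_0)$ by these estimates. □

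## 4 Transitive seeds

By Proposition 1, it is enough to sample the hidden ranking. Suppose that we are given numbers $t_{uv}\in(0,1)$ with $t_{uv}+t_{vu}=1$. The *adjacent-transposition chain* picks two consecutive vertices $u,v$ of the current ranking uniformly at random, and puts $u$ first with probability $t_{uv}$. It is reversible, with stationary distribution proportional to $\prod_{u\prec v}t_{uv}$.

We use the following result of Greaves and Zhu (2026), in the form given by Jain and Mizgerd (2026, Propositions 2.1 and 3.2). The eigenvalues of the chain are nonnegative, and its spectral gap is at least

$$\frac{1-2\mu\cos(\pi/n)}{n-1},\qquad\text{where }\ \mu^2=\max_{u,v,w}\,\bigl(t_{uv}t_{vw}t_{wu}+t_{vu}t_{wv}t_{uw}\bigr), \tag{1}$$

and the maximum is over triples of distinct vertices.

**Proposition 2** *For transitive seeds there is an efficient sampler for $P_C$ and an FPRAS for $Z(C)$.*

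*Proof* For $(u,v)\in C$ set $t_{uv}=1/(1+\theta)$ and $t_{vu}=\theta/(1+\theta)$. For all other pairs use $1/2$. The stationary distribution is then proportional to $\theta^{b_C(\sigma)}$.

Fix a triple, and put $x_1=2t_{uv}-1$, $x_2=2t_{vw}-1$ and $x_3=2t_{wu}-1$. These numbers belong to $\{0,\gamma,-\gamma\}$, where $\gamma=(1-\theta)/(1+\theta)$. Expanding gives

$$t_{uv}t_{vw}t_{wu}+t_{vu}t_{wv}t_{uw}=\tfrac14\,(1+x_1x_2+x_2x_3+x_3x_1).$$

If two of the $x_i$ are equal and nonzero, the triple contains a two-edge path. By transitivity, the third number then has the opposite sign, and the three products sum to $-\gamma^2$. Otherwise no product is positive. Hence $\mu\le1/2$, and the gap in (1) is at least $2/n^3$.

Start the chain at a topological order of $C$, which has stationary probability at least $1/n!$. After $j$ steps the total variation error is at most $\sqrt{n!}\,e^{-2j/n^3}$. So $O(n^4\log n+n^3\log(1/\varepsilon))$ steps suffice. We then draw the edges as in Proposition 1. Lemma 1 gives the FPRAS. □

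## 5 General seeds

For any seed, a most likely hidden ranking can be found by topological sorting. The difficulty is that rankings with some backward edges may be so numerous that they dominate $z(C)$. We show that this trade-off reproduces the feedback vertex set problem.

**Proposition 3** *Fix $0<\theta<1$ and $\varepsilon>0$. Let $D$ be a directed graph with $N$ vertices whose smallest feedback vertex set has size $f$. From $D$ we can construct, in deterministic polynomial time, a DAG $C$ with $n\ge N$ vertices such that*

$$(n!)^{-f/N-\varepsilon}\le z(C)\le (n!)^{-f/N+\varepsilon}.$$

The idea is to replace every vertex of $D$ by a long list of items. Think of sorting a list by merging. Each merge has about one bit of freedom per item. At every merge, each cycle of $D$ will force one of its vertices either to give up this bit or to pay for backward edges. We make the two prices equal, so the total loss is proportional to $f$.

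### 5.1 The construction

Let $\lambda=\log(1/\theta)$. Choose a constant $\delta\le\min(1/2,\varepsilon/18)$ such that $1/\delta$ is a positive integer. Let $g=\max(g_0,\lceil\log N\rceil)$, where $g_0\geq 2$ is a sufficiently large integer constant. Put

$$h=g/\delta,\qquad T=2^h,\qquad \Lambda=NTh.$$

Note that $T$ is polynomial in $N$.

The *dyadic intervals* are the sets obtained from $\{1,\dots,T\}$ by repeated halving, including the whole set. We denote the lower and upper halves of a dyadic interval $Q$ by $Q^-$ and $Q^+$. Let $\mathcal Q$ consist of the dyadic intervals with more than $2^g$ elements. They form $h-g$ levels, so

$$\sum_{Q\in\mathcal Q}|Q|=(1-\delta)hT. \tag{2}$$

For each $Q\in\mathcal Q$, choose a positive multiple $k_Q$ of $1/\delta$ with

$$|Q|\le\lambda k_Q^2\le(1+\delta)|Q|. \tag{3}$$

This is possible when $g_0$ is large. From (3) we get $\lambda k_Q\ge\sqrt{\lambda 2^g}$. Summing a geometric series over the levels, we also get $\sum_Q k_Q=O(T2^{-g/2})$. Thus, for large $g_0$,

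$$\theta^{\delta k_Q}\le 1/T\ \text{ for all }Q\in\mathcal Q,\qquad 2\sum_{Q\in\mathcal Q}k_Q\le\delta T. \tag{4}$$

For every vertex $u$ of $D$, the graph $C$ has $T$ *items* $(u,1),\dots,(u,T)$. For every $u$ and every $Q\in\mathcal Q$, it also has two *blocks* $X_{u,Q}$ and $Y_{u,Q}$, each consisting of $k_Q$ new vertices. The edges of $C$ are all the edges

- (a) from $\{u\}\times Q^-$ to $X_{u,Q}$,
- (b) from $X_{u,Q}$ to $Y_{u,Q}$,
- (c) from $Y_{u,Q}$ to $\{v\}\times Q^+$, for every edge $(u,v)$ of $D$.

To see that $C$ is acyclic, give the item $(u,i)$ the value $i$. Give the vertices of $X_{u,Q}$ the value $\max Q^-+1/3$, and those of $Y_{u,Q}$ the value $\max Q^-+2/3$. Every edge increases the value.

By (4), we have $NT\le n\le(1+\delta)NT$. Note that $\log T!\ge T(h-2)$, that $\log n\le h+g+1$, and that $\delta h=g\ge2$. Together with $(T!)^N\le n!\le n^n$, these give

$$(1-\delta)\Lambda\le N\log T!\le\log n!\le(1+\delta)(1+2\delta)\Lambda\le(1+4\delta)\Lambda. \tag{5}$$

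### 5.2 Lower bound

**Lemma 2** $\log z(C)\ge-(f/N+5\delta)\Lambda$.

*Proof* Let $S$ be a feedback vertex set of size $f$. Delete from $D$ all edges whose tail is in $S$, and let $u_1,\dots,u_N$ be a topological order of the remaining graph.

We build rankings of $C$ as follows. First list all blocks $Y_{u,Q}$ with $u\in S$. Then, for $j=1,\dots,N$, list

1. the items of $u_j$, in any order,
2. all blocks $X_{u_j,Q}$,
3. all blocks $Y_{u_j,Q}$, provided that $u_j\notin S$.

This gives at least $(T!)^N$ rankings. In each of them, the only backward edges are the edges (b) with $u\in S$. By (2) and (3),

$$\lambda\, b_C(\sigma)=f\sum_{Q\in\mathcal Q}\lambda k_Q^2\le(1+\delta)(1-\delta)fhT\le fhT.$$

Hence $\log z(C)\ge N\log T!-\log n!-fhT$, and the claim follows from (5). □

### 5.3 Upper bound

We first measure the freedom that is lost when a merge is fixed. For a real interval $A$, we write $|A|$ for its length.

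**Lemma 3** *Let $A_1,\dots,A_T\subseteq[0,1]$ be intervals, possibly empty. Let $\mathcal S\subseteq\mathcal Q$. Suppose that for every $Q\in\mathcal S$ there is a point $t\in[0,1]$ such that $A_i\subseteq[0,t]$ for $i\in Q^-$ and $A_i\subseteq[t,1]$ for $i\in Q^+$. Then*

$$\prod_{i=1}^T\bigl(|A_i|+1/T\bigr)\le 2^{\,T-\sum_{Q\in\mathcal S}|Q|}.$$

*Proof* For a dyadic interval $R$, let $w(R)$ be the total size of the members of $\mathcal S$ contained in $R$. We show by induction on $|R|$ that every interval $U\subseteq[0,1]$ satisfies

$$\prod_{i\in R}\bigl(|A_i\cap U|+1/T\bigr)\le\bigl(|U|+|R|/T\bigr)^{|R|}\,2^{-w(R)}.$$

This is clear for $|R|=1$. If $|R|>1$ and $R\notin\mathcal S$, we multiply the bounds for the two halves, using the same $U$ in both.

Suppose that $R\in\mathcal S$, with separating point $t$. We apply the induction hypothesis to $R^-$ with $U^-=U\cap[0,t]$, and to $R^+$ with $U^+=U\cap[t,1]$. The inequality of arithmetic and geometric means gives

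$$\Bigl(|U^-|+\frac{|R|}{2T}\Bigr)^{|R|/2}\Bigl(|U^+|+\frac{|R|}{2T}\Bigr)^{|R|/2}\le\Bigl(|U|+\frac{|R|}{T}\Bigr)^{|R|}2^{-|R|}.$$

Since $w(R)=w(R^-)+w(R^+)+|R|$, the induction is complete. The lemma is the case $R=\{1,\dots,T\}$ and $U=[0,1]$. □

**Lemma 4** $\log z(C)\le-(f/N-4\delta)\Lambda$.

*Proof* Give the vertices of $C$ independent uniform positions in $[0,1]$. They induce a uniform ranking, so $z(C)$ is the expectation of $\theta^{b_C(\sigma)}$. We fix distinct positions for all block vertices, and bound the conditional expectation over the items.

Let $r_{u,Q}$ be the $(\delta k_Q)$-th smallest position in $X_{u,Q}$. Let $l_{u,Q}$ be the $(\delta k_Q)$-th largest position in $Y_{u,Q}$. For an item $(v,i)$, let $A_{v,i}$ be the interval of points $x\in[0,1]$ such that

- $x\le r_{v,Q}$ for all $Q\in\mathcal Q$ with $i\in Q^-$, and
- $x\ge l_{u,Q}$ for all $Q\in\mathcal Q$ with $i\in Q^+$ and all edges $(u,v)$ of $D$.

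An item placed outside $A_{v,i}$ is incident to at least $\delta k_Q$ backward edges, for some $Q$. By (4), its edges then contribute a factor of at most $1/T$. No edge joins two items, so the items can be integrated separately. The conditional expectation is therefore at most

$$\theta^{b_0}\prod_{v}\prod_{i=1}^T\bigl(|A_{v,i}|+1/T\bigr), \tag{6}$$

where $b_0$ is the number of backward edges (b).

Call $(u,Q)$ *broken* if $l_{u,Q}<r_{u,Q}$. At least $(1-\delta)k_Q$ vertices of $X_{u,Q}$ lie at or after $r_{u,Q}$, and at least as many vertices of $Y_{u,Q}$ lie at or before $l_{u,Q}$. So a broken pair has at least $(1-\delta)^2k_Q^2$ backward edges (b). By (3),

$$\lambda b_0\ge(1-\delta)^2\sum_{(u,Q)\text{ broken}}|Q|. \tag{7}$$

Call $(v,Q)$ *split* if $r_{v,Q}\le l_{u,Q}$ for some edge $(u,v)$ of $D$. In that case the point $r_{v,Q}$ separates the intervals $A_{v,i}$ with $i\in Q^-$ from those with $i\in Q^+$. Applying Lemma 3 to each $v$ gives

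$$\log\prod_v\prod_{i=1}^T\bigl(|A_{v,i}|+1/T\bigr)\le NT-\sum_{(v,Q)\text{ split}}|Q|. \tag{8}$$

Now fix $Q$, and remove from $D$ every vertex $u$ for which $(u,Q)$ is broken or split. Every remaining edge $(u,v)$ satisfies

$$r_{u,Q}\le l_{u,Q}<r_{v,Q},$$

because $(u,Q)$ is not broken and $(v,Q)$ is not split. Hence no cycle remains, and we have removed at least $f$ vertices.

This holds for every $Q\in\mathcal Q$. By (2), the two sums in (7) and (8) add up to at least $(1-\delta)fhT$. So the logarithm of (6) is at most

$$NT-(1-\delta)^3fhT\le\delta\Lambda-(1-3\delta)(f/N)\Lambda\le-(f/N-4\delta)\Lambda.$$

The bound does not depend on the positions of the block vertices, so it also holds for $\log z(C)$. □

*Proof of Proposition 3* Lemmas 2 and 4 give $|\log z(C)+(f/N)\Lambda|\le5\delta\Lambda$. Using (5), we obtain

$$\bigl|\log z(C)+(f/N)\log n!\bigr|\le9\delta\Lambda\le18\delta\log n!\le\varepsilon\log n!.\qquad\square$$

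### 5.4 Hardness of approximation

We combine Proposition 3 with two known results, each valid for every $\varepsilon>0$.

First, it is **NP**-hard to distinguish $N$-vertex graphs with a vertex cover of size at most $(3/4+\varepsilon)N$ from those in which every cover has size at least $(7/8-\varepsilon)N$. This is the gap behind the factor $7/6$ of Håstad (2001).

Second, under the Unique Games Conjecture of Khot (2002), it is **NP**-hard to distinguish directed graphs with $f\le\varepsilon N$ from those with $f\ge(1-\varepsilon)N$ (Svensson 2013, Theorem 1.1).

**Proposition 4** *For all fixed parameters $p,q,\phi,\rho$, the following hold for general seeds.*

1. *Approximating $Z(C)$ within $(n!)^{1/20}$ is **NP**-hard. There is no efficient sampler for $P_C$ unless $\mathbf{NP}=\mathbf{RP}$.*
2. *Assume the Unique Games Conjecture. For every $0<\varepsilon<1/2$, it is **NP**-hard to distinguish $z(C)\ge(n!)^{-\varepsilon}$ from $z(C)\le(n!)^{-1+\varepsilon}$. It is also **NP**-hard to approximate $Z(C)$ within $(n!)^{1/2-\varepsilon}$.*

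*Proof* By Proposition 1, approximating $Z(C)$ and approximating $z(C)$ are equivalent.

Replace each edge of an undirected graph by two opposite edges. The feedback vertex sets of the result are exactly the vertex covers. With sufficiently small error terms, Håstad's gap and Proposition 3 separate the two cases by a factor of at least $(n!)^{1/9}$ in $z(C)$. This exceeds the square of $(n!)^{1/20}$, which proves the first claim. By Lemma 1, an efficient sampler would give $\mathbf{NP}\subseteq\mathbf{BPP}$, and hence $\mathbf{NP}=\mathbf{RP}$.

For the second part, apply Svensson's result and Proposition 3, both with error $\varepsilon/4$. The two cases become $z(C)\ge(n!)^{-\varepsilon/2}$ and $z(C)\le(n!)^{-1+\varepsilon/2}$. Their ratio $(n!)^{1-\varepsilon}$ exceeds the square of $(n!)^{1/2-\varepsilon}$. □

### 5.5 The uniform base measure

We could also omit $\nu$ from Definition 1. The normalizing constant then becomes $Z^*(C)=\sum_G\phi^{K(G,C)}$, where the sum is over all DAGs on $V$.

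**Proposition 5** *Approximating $Z^*(C)$ within $(n!)^{1/20}$ is **NP**-hard. Under the Unique Games Conjecture, so is approximating it within $(n!)^{1/2-\varepsilon}$, for every $0<\varepsilon<1/2$. For transitive seeds, $Z^*(C)$ can be approximated within $2^{O(n)}$ in randomized polynomial time.*

*Proof* Take $\rho=1/2$, and let $\operatorname{ext}(G)$ be the number of topological orders of $G$. Then $\nu(G)=\operatorname{ext}(G)\,2^{-\binom n2}/n!$, and so

$$Z^*(C)=n!\,2^{\binom n2}\,Z(C)\;\mathbb E_{P_C}\bigl[1/\operatorname{ext}(G)\bigr].$$

With probability at least $\alpha^{n-1}$, all consecutive pairs of the hidden ranking become edges. In that case $\operatorname{ext}(G)=1$. Hence the expectation lies in $[\alpha^{n-1},1]$.

Proposition 2 now gives the last claim. Since $\alpha^{-n}=(n!)^{o(1)}$, both gaps in the proof of Proposition 4 remain large enough, which gives the first two claims. □

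## 6 Recovering the seed

We return to the model of Definition 1. In this section we assume that $\rho<1$ and that the parameters are known.

**Problem 1** (*Seed Recovery*) Given $M$ independent samples from $P_C$, output $C$ with probability at least $2/3$.

The *sample complexity* of a class of seeds is the smallest $M$ for which one estimator succeeds on every $n$-vertex seed in the class.

**Proposition 6** *Assume that $\rho<1$ and that the parameters are known. The sample complexity is*

1. *$\Theta(\log n)$ for transitive seeds,*
2. *$\Theta(\log n)$ for general seeds if $q\neq2p-1$,*
3. *$2^{\Theta(n)}$ for general seeds if $q=2p-1$.*

The line $q=2p-1$ arises as follows. The odds corresponding to $\alpha_+,\alpha_-,\alpha_0$ are $\rho/(1-\rho)$ times

$$\phi^{-p},\qquad\phi^{1-p},\qquad\phi^{p-q},$$

respectively. Thus $\alpha_+$ is always strictly the largest, while $\alpha_-=\alpha_0$ if and only if $q=2p-1$. On this line, an edge of the seed that is backward in the hidden ranking looks like no edge at all.

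### 6.1 Recovery by counting shortcuts

Let $W_{uv}$ be the event that the sample contains a two-edge path from $u$ to $v$. This event implies $u\prec v$, and it is determined by pairs other than $\{u,v\}$. By Proposition 1, the probability of the edge $(u,v)$ given $W_{uv}$ is exactly $\alpha_+$, $\alpha_-$ or $\alpha_0$, according to the type of $(u,v)$. This suggests the following estimator.

**Algorithm 1:** SHORTCUT, estimates the seed given samples and a threshold $M_0$

> $E\leftarrow\emptyset$;
>
> **foreach** ordered pair $(u,v)$ such that $W_{uv}$ holds in at least $M_0$ samples **do**
>
> - compute the fraction of these samples that contain $(u,v)$;
> - let $\hat\alpha$ be the value among $\alpha_+,\alpha_-,\alpha_0$ nearest to this fraction;
> - **if** $\hat\alpha=\alpha_+$ **then** add $(u,v)$ to $E$;
> - **if** $\hat\alpha=\alpha_-$ and $\alpha_-\neq\alpha_0$ **then** add $(v,u)$ to $E$;
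>
> **return** $E$;

**Lemma 5** *For every seed and all distinct $u,v$,*

$$\Pr[W_{uv}]\ge\frac{\theta\alpha^2}{3}\Pr[u\prec v]\qquad\text{and}\qquad\Pr[u\prec v]\ge\frac{\theta^n}{n}.$$

*If the seed is transitive and contains $(u,v)$, then $\Pr[u\prec v]\ge1/2$.*

*Proof* Let $a$ be the probability that $u$ immediately precedes $v$. Let $a'$ be the probability that $u\prec v$ with some vertex in between.

Given a ranking of the first kind, swap $v$ with its successor. If $v$ is last, swap $u$ with its predecessor instead. This produces a ranking of the second kind. The map is at most two-to-one, and it multiplies the weight by at least $\theta$. Hence $a'\ge\theta a/2$, and so $a'\ge\theta(a+a')/3$. A vertex between $u$ and $v$ forms a two-edge path with probability at least $\alpha^2$. This proves the first inequality.

Moving $u$ to the front is an $n$-to-one map that creates fewer than $n$ backward edges. This proves the second inequality.

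Finally, let $C$ be transitive with $(u,v)\in C$. Take a ranking with $v\prec u$, and exchange $u$ and $v$. A newly backward edge has the form $(w,u)$ or $(v,w)$, where $w$ lies between the two vertices. By transitivity, $C$ then contains $(w,v)$ or $(u,w)$, respectively, and this edge stops being backward. So the exchange never decreases the weight. It is a bijection onto the rankings with $u\prec v$, which proves the last claim. □

*Proof of the upper bounds in Proposition 6* Let $\Delta$ be the smallest nonzero distance among $\alpha_+,\alpha_-,\alpha_0$. Set $M_0=\lceil2\Delta^{-2}\ln(12n^2)\rceil$.

Fix $(u,v)$, and condition on the set of samples in which $W_{uv}$ holds. In these samples the edge $(u,v)$ appears independently, with the probability given by its type. If there are at least $M_0$ such samples, Hoeffding's inequality shows that $\hat\alpha$ is wrong with probability at most

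$$2e^{-M_0\Delta^2/2}\le 1/(6n^2).$$

So, with probability at least $5/6$, every examined pair is classified correctly. In that case no false edge is output.

An edge $(u,v)\in C$ is then output if $(u,v)$ is examined. When $q\neq2p-1$, it is also output if $(v,u)$ is examined. By Lemma 5, each edge of $C$ therefore has a suitable ordered pair whose event $W$ has probability at least $\kappa$, where

- $\kappa=\theta\alpha^2/6$ in Case 1, by the last claim of the lemma;
- $\kappa=\theta\alpha^2/6$ in Case 2, since one of the two orders has probability at least $1/2$;
- $\kappa=\theta^{n+1}\alpha^2/(3n)$ in Case 3.

Take $M\ge8M_0/\kappa$. By the Chernoff bound, such a pair is left unexamined with probability at most $e^{-M_0}\le1/(12n^2)$. A union bound completes the proof. □

### 6.2 An edge hidden by its neighbors

Let $k=\lfloor(n-2)/2\rfloor$. The DAG $H$ has two distinguished vertices $u$ and $v$. It has $k$ further vertices, each with an edge to $u$, and $k$ more, each with an edge from $v$. If $n$ is odd, we add an isolated vertex. Let $H^+$ be $H$ together with the edge $(u,v)$.

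The neighbors push $u$ towards the end of the hidden ranking and $v$ towards the beginning, against the direction of this edge.

**Lemma 6** *Under both $P_H$ and $P_{H^+}$,*

$$\Pr[u\prec v]\le\xi,\qquad\text{where }\ \xi=\frac{(k+1)^2}{\theta}\Bigl(\frac{1+\theta}{2}\Bigr)^{2k}=2^{-\Omega(n)}.$$

*Proof* Use positions in $[0,1]$, as in Lemma 4. Under the seed $H$, the positions $x$ of $u$ and $y$ of $v$ have density proportional to

$$\bigl(x+\theta(1-x)\bigr)^k\,\bigl(1-y+\theta y\bigr)^k.$$

This function is at least $x^k(1-y)^k$, so its integral is at least $(k+1)^{-2}$. If $x<y$, the two bases sum to at most $1+\theta$, and the function is at most $((1+\theta)/2)^{2k}$. So under $H$ the probability is at most $\theta\xi$.

Passing to $H^+$ multiplies each ranking's weight by $1$ or $\theta$. This increases any probability by a factor of at most $1/\theta$. □

*Proof of the lower bounds in Proposition 6* Assume that $q=2p-1$. Conditioned on $v\prec u$, the hidden ranking has the same law under $H$ and $H^+$, because the extra edge contributes the constant factor $\theta$. Given such a ranking, the two models differ only in the pair $(v,u)$, which has type $0$ under $H$ and type $-$ under $H^+$. Since $\alpha_0=\alpha_-$, the conditional laws of the sample coincide.

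By Lemma 6, the total variation distance between $P_H$ and $P_{H^+}$ is thus at most $\xi$. An estimator that succeeds on both seeds needs $M\xi\ge1/3$. Hence $M=2^{\Omega(n)}$.

For the logarithmic bounds, let $p$ and $q$ be arbitrary, and consider the $n(n-1)$ seeds with a single edge. They are transitive. Each satisfies $|K(G,C)-K(G,\emptyset)|\le1$, and hence $P_C(G)\le\phi^{-2}P_\emptyset(G)$ for all $G$. The events that an estimator outputs these different seeds are disjoint. Summing their probabilities gives $\frac23n(n-1)\le\phi^{-2M}$, so $M=\Omega(\log n)$. □

The same example shows that aggregation can fail even where SHORTCUT succeeds.

**Proposition 7** *Assume that $\rho<1$ and $q<1$, and fix a sufficiently large $n$. Draw $M$ samples from $P_{H^+}$. With probability tending to $1$ as $M\to\infty$, no optimal centroid contains the seed edge $(u,v)$.*

*Proof* Let $x_1$, $x_2$ and $x_3$ be the probabilities that a sample contains $(u,v)$, contains $(v,u)$, or contains neither. Deleting $(u,v)$ from a centroid lowers its expected distance to a sample by

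$$(x_2+px_3)-(px_1+px_2+qx_3)=(1-p)x_2+(p-q)x_3-px_1.$$

By Lemma 6, as $n$ grows this tends to $(1-p)\alpha_-+(p-q)(1-\alpha_-)$. The limit is positive because $0<\alpha_-<1$ and $q<1$.

The saving on the actual samples does not depend on the other edges of the centroid. For fixed large $n$, it is positive with probability tending to $1$, by the law of large numbers. □

## 7 Related work

Distance-based exponential models for graphs were studied by Banks and Carley (1994), without an acyclicity constraint. Lu and Boutilier (2014) use pairwise preferences as evidence about a Mallows model whose center is a ranking. Jiang and Nicholls (2024) draw a linear extension of a partial order and then apply Mallows noise to it. In our model the seed is an arbitrary DAG, and it enters directly through the distance of Malmi et al. (2015).

As $\theta\to0$, the hidden ranking becomes a uniformly random topological order. Such orders can be sampled efficiently for every DAG (Karzanov and Khachiyan 1991). Transitivity plays no role there, since a DAG and its transitive closure have the same topological orders. Propositions 2 and 4 show that it matters for every fixed $0<\theta<1$.

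The hidden ranking is a *positively biased permutation*: after a suitable relabeling, $t_{uv}\ge1/2$ for all $u<v$. Bhakta et al. (2013) showed that the adjacent-transposition chain can mix slowly for such biases. Gheissari et al. (2025) proved rapid mixing when all these biases exceed $1/2$ by a constant. Our lower bound applies to all polynomial-time algorithms. Under the Unique Games Conjecture it gives the optimal exponent of inapproximability, and it needs only the bias $1/2$ and one other constant, which may be arbitrarily close to $1/2$.

Greaves and Zhu (2026) proved (1) in order to settle Fill's conjecture on monotone biases. The biases of a partial order need not be monotone under any labeling, as two disjoint edges show. Our contribution in Sect. 4 is only the observation that transitivity suffices to apply their bound.

The reduction in Sect. 5 draws on two earlier ideas. DAGs with edges at every dyadic scale appear in the work of Erdős et al. (1975), and multi-scale DAGs are central to the hardness proof for maximum acyclic subgraph by Guruswami et al. (2008). Svensson (2013) unrolls a feedback vertex set gadget into layers, in order to prove hardness of destroying long paths in a DAG. We use these ideas to control the number of rankings. The use of local conditional probabilities in SHORTCUT follows the idea of pseudo-likelihood (Besag 1975).

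## 8 Conclusions

We studied the noise model associated with the generalized Kendall-tau distance for DAGs. Transitive seeds behave much like rankings: the model can be sampled and normalized efficiently and, for $\rho<1$, learned from logarithmically many samples. For general seeds, the trivial estimate of the normalizing constant has the best possible exponent, assuming the Unique Games Conjecture and $\mathbf P\neq\mathbf{NP}$. Their sample complexity is logarithmic or exponential according to whether $q\neq2p-1$ or $q=2p-1$. This gives a reason to avoid that line when the distance is used to model non-transitive data, such as cascades.

Two questions remain open. For the uniform base measure and transitive seeds, we proved only a $2^{O(n)}$ approximation, and we do not know whether an FPRAS exists. We also assumed that the parameters are known, and it would be useful to estimate them together with the seed.
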